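# Fitting the Smile in the Price Scale: A Short Proof of the Limit Theorems for the Least Squares Kernel Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fengler and Wang (2003) estimate the implied volatility surface by a kernel weighted least squares fit of the Black-Scholes formula, and state that the estimator is consistent and asymptotically normal. We derive both properties from one identity. When volatility is measured by the option price it produces at the point of estimation, the criterion is a parabola up to a uniformly small error in its leading coefficient, and it suffices to complete the square. We assume i.i.d. data, shrinking bandwidths, and local regularity of the design density and conditional moments, all of which the original proof uses tacitly. The printed statements need two corrections, which we show to be unavoidable: the equation defining the limit must be weighted by the asset price, and the centered normal limit holds if and only if the smoothing bias is negligible.

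**Keywords:** implied volatility surface, local nonlinear least squares, reparametrization, asymptotic normality

## 1 Introduction

The implied volatility surface (IVS) is usually obtained by inverting the Black-Scholes (BS) formula quote by quote and smoothing the results, as in Aït-Sahalia and Lo (1998). Inversion can greatly magnify errors in the quotes, see Hentschel (2003). Fengler and Wang (2003) therefore fit the BS formula locally to the prices themselves. Their Theorem 1 asserts consistency, and their Theorem 2 gives the normal limit on which their confidence intervals rest. Later accounts are Fengler (2005) and Fengler and Wang (2009). The closest general theory is that of local nonlinear least squares, due to Gozalo and Linton (2000).

The classical approach to such results has two stages, Jennrich (1969); Wu (1981). One first proves consistency, which requires uniform control of the criterion. One then expands the first order condition and shows that the second derivative converges at a random intermediate point. Fengler and Wang follow this plan. For convex criteria, Hjort and Pollard (1993) merge the two stages. Their shortcut does not apply here: the criterion is bounded in the volatility $s\in(0,\infty)$, so it cannot be convex unless it is nonincreasing.

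We merge the stages by a change of scale. Let $p=p(s)$ be the BS price at the point of estimation, suitably centered and scaled. The criterion turns out to be

$$
\text{const}-2U_n\,p+\{H+o_p(1)\}\,p^2\qquad\text{uniformly in } s\in[0,\infty],
$$

where $U_n$ is a kernel average and $H>0$ is a constant. Hence the estimation error is $\{1+o_p(1)\}U_n/H$, and both theorems become statements about $U_n$. The uniformity comes from a deterministic property of the BS formula. The proof needs no preliminary localization, no uniform law of large numbers, no first order condition and no derivative at a random point. Its probabilistic tools are the inequalities of Markov and Chebyshev and Lindeberg's theorem.

Both devices have a history. Fitted values were used as parameters by Ross (1970), see also Bates and Watts (1980), and describing a local model by its value at the target point is familiar in locally parametric smoothing, cf. Gozalo and Linton (2000). Comparing an estimator with the vertex of a parabola is the last step in Pollard (1985) and van der Vaart (1998, Theorem 5.23), where consistency is assumed. What we add is that in the price scale this comparison is valid on the whole parameter range.

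Read literally, the statements of Fengler and Wang are false, so we prove them in corrected form, with the same estimator, rate and asymptotic variance. Section 2 lists the assumptions, including the tacit ones, and states the results. Section 3 discusses bandwidths and shows by examples why the two corrections are needed. Section 4 concludes, and the appendix contains the proofs.

## 2 Least Squares Kernel Smoothing in the Price Scale

An observation consists of a call price $\tilde C$, the asset price $S>0$, and the pair $X=(\kappa,\tau)\in(0,\infty)^2$. Here $\kappa=K/S$ is moneyness, $K$ the strike and $\tau$ the time to maturity. At $z=(\kappa,\tau)$ and volatility $s$, the formula of Black and Scholes (1973) gives the price $S\,C(z,s)$, where

$$
C(z,s)=\Phi(d_1)-\kappa e^{-r\tau}\Phi(d_2),\qquad d_{1,2}=\frac{-\ln\kappa+r\tau}{s\sqrt\tau}\pm\frac{s\sqrt\tau}{2}. \tag{1}
$$

This function is smooth and $\partial_sC=\sqrt\tau\,\phi(d_1)>0$. As $s$ runs through $(0,\infty)$, it increases from $(1-\kappa e^{-r\tau})^+$ to $1$. Both limits are continuous in $z$, so by Dini's theorem the convergence is locally uniform. Thus $C$ extends continuously to $(0,\infty)^2\times[0,\infty]$.

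Fix a point $x=(\kappa_0,\tau_0)$. Given $n$ observations and bandwidths $h_1,h_2$ depending on $n$, put

$$
N=nh_1h_2,\qquad w=W(\kappa)\,K_1\Big(\frac{\kappa_0-\kappa}{h_1}\Big)K_2\Big(\frac{\tau_0-\tau}{h_2}\Big),\qquad \langle Z\rangle=\frac1N\sum_{i=1}^n w_iZ_i ,
$$

where $Z$ is any function of an observation. The estimator is

$$
\hat\sigma=\arg\min_s L_n(s),\qquad L_n(s)=\big\langle\{\tilde C-S\,C(X,s)\}^2\big\rangle . \tag{2}
$$

We take any measurable minimizer over $[0,\infty]$, where one always exists. Every minimizer over $(0,\infty)$ is also one over $[0,\infty]$, and by Theorem 1 the endpoints occur with probability tending to zero.

Write $E_z$ for expectation under the conditional distribution given $X=z$. The target $\sigma=\sigma(x)$ and the residual $A$ are defined by

$$
E_x\big[S\{\tilde C-S\,C(x,\sigma)\}\big]=0,\qquad A\stackrel{\rm def}{=}\tilde C-S\,C(X,\sigma). \tag{3}
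$$

By monotonicity there is at most one solution.

The assumptions listed by Fengler and Wang are:

**(A1)** $\tilde C$, $S$ and $K$ have finite fourth moments.

**(A2)** The weight function $W\ge0$ is bounded and uniformly continuous.

**(A3)** The kernels $K_1,K_2$ are bounded probability densities that vanish outside a bounded set.

**(A4)** The rate $r$ is constant.

We make the following further conditions explicit:

**(B1)** The observations are i.i.d., $X$ has a density $f$ with $f(x)W(\kappa_0)>0$, and (3) has a solution $\sigma\in(0,\infty)$. Moreover $h_1,h_2\to0$ and $N\to\infty$.

**(B2)** The functions $f(z)$, $E_zS^2$ and $E_z(SA)$ are continuous at $x$, and $E_zS^4$ and $E_z(SA)^2$ are bounded near $x$.

**(B3)** The function $E_z(SA)^2$ is continuous at $x$, and
$$\lim_{m\to\infty}\limsup_{z\to x}E_z\big[(SA)^2I(|SA|>m)\big]=0 .$$

The original proof relies on these conditions. It uses independence and local moment bounds in its equations (13) and (19), and shrinking bandwidths and continuity in its (14), (20) and (23). Its equation (22) uses a locally bounded moment of order $2+\delta$ for $SA$, which is stronger than our tail condition. Corollary 2 below removes (B2) and (B3) at almost every point when the bandwidths are comparable.

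Fengler and Wang take expectations with moneyness and maturity held at $x$, and we read these as $E_x$. If $(\tilde C,S)$ is independent of $X$, they are ordinary expectations. In that case the moment conditions in (B2) and (B3) follow from (A1) by dominated convergence, since $|SA|\le S(|\tilde C|+S)$.

Their printed definition of $\sigma$ omits the leading factor $S$ in (3), although their proof uses the equation with this factor. The two definitions agree in the measurement error model $E(\tilde C\mid S,X=x)=S\,C(x,\sigma)$, and also when $S$ is constant.

**THEOREM 1.** *Under (A1)–(A4), (B1) and (B2), $\ \hat\sigma\xrightarrow{p}\sigma$.*

For the limit distribution, denote vega and volga at the target volatility by

$$
B(z)\stackrel{\rm def}{=}\partial_sC(z,\sigma),\qquad D(z)\stackrel{\rm def}{=}\partial_s^2C(z,\sigma),
$$

and set

$$
U_n\stackrel{\rm def}{=}\langle SA\,B(X)\rangle,\qquad \beta_n\stackrel{\rm def}{=}EU_n,\qquad H\stackrel{\rm def}{=}f(x)W(\kappa_0)B(x)^2E_xS^2>0 . \tag{4}
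$$

**THEOREM 2.** *Assume (A1)–(A4) and (B1)–(B3). With $B,D$ evaluated at $x$ and $W$ at $\kappa_0$, let*

$$
\begin{aligned}
\gamma^2&\stackrel{\rm def}{=}\big[E_x\{-B^2S^2W+ADSW\}\big]^2f(x),\\
\nu^2&\stackrel{\rm def}{=}E_x\{A^2B^2S^2W^2\}\iint K_1^2(u)K_2^2(v)\,du\,dv .
\end{aligned}
$$

*Then*

$$
\sqrt{nh_1h_2}\,(\hat\sigma-\sigma)\xrightarrow{\mathcal L}\mathcal N(0,\gamma^{-2}\nu^2) \tag{5}
$$

*if and only if $\sqrt N\beta_n\to0$. More generally, if $\sqrt N\beta_n\to\lambda\in\mathbb R$, the limit is $\mathcal N(\lambda/H,\gamma^{-2}\nu^2)$.*

By (3), the volga term $E_x\{ADSW\}$ vanishes. Thus $\gamma^2=H^2/f(x)$, and the nondegeneracy hypothesis of the original Theorem 2 just says that $W(\kappa_0)\ne0$.

**COROLLARY 1.** *Theorems 1 and 2 hold for puts when, throughout the definitions and assumptions, $\tilde C$ is replaced by the observed put price and $C$ by $P(z,s)=C(z,s)-1+\kappa e^{-r\tau}$.*

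**COROLLARY 2.** *If $h_1/h_2$ is bounded away from $0$ and $\infty$, then for all $x$ outside a Lebesgue null set, Theorems 1 and 2 hold without (B2) and (B3).*

## 3 Applications

### 3.1 Weights, Kernels, and Bandwidths

The variance in (5) reduces to

$$
\gamma^{-2}\nu^2=\frac{E_x(SA)^2}{f(x)\,B(x)^2\,(E_xS^2)^2}\iint K_1^2(u)K_2^2(v)\,du\,dv ,
$$

which does not involve $W$. The weight function does affect the bias. With $g(z)=W(\kappa)f(z)B(z)E_z(SA)$, we have $g(x)=0$ and

$$
\beta_n=\iint K_1(u)K_2(v)\,g(\kappa_0-h_1u,\tau_0-h_2v)\,du\,dv . \tag{6}
$$

Suppose that the kernels are symmetric and $g$ is twice continuously differentiable near $x$. Taylor's formula then gives $\beta_n=O(h_1^2+h_2^2)$. For $h_1=h_2=n^{-a}$, the bandwidth and bias conditions of Theorem 2 are therefore met whenever $1/6<a<1/2$.

### 3.2 Two Counterexamples to the Printed Statements

Let $r=0$, $W\equiv1$ and $x=(1,1)$, and let $X$ be uniform on $[\frac12,\frac32]^2$. Then $C(x,\cdot)$ maps $(0,\infty)$ onto $(0,1)$. Take i.i.d. data, any kernels satisfying (A3), and $h_1=h_2=n^{-1/8}$. Both examples satisfy (A1)–(A4) and (B1)–(B3).

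*The factor $S$ in (3) is needed.* Let $\tilde C=1/2$, and let $S$ be independent of $X$ and equal to $1$ or $2$ with equal probability. The printed equation gives $C(x,\sigma)=E\tilde C/ES=1/3$. By Theorem 1, however, $C(x,\hat\sigma)\xrightarrow{p}E(S\tilde C)/ES^2=3/10$.

*The bias condition is not automatic.* Let $S=1$ and $\tilde C=C(X,1)+\|X-x\|^2+\varepsilon$, where $\varepsilon$ is bounded, centered and independent of $X$. Both definitions of the target give $\sigma=1$. By (6), $\beta_n$ is of exact order $n^{-1/4}$, whereas $\sqrt N=n^{3/8}$. So (5) fails.

## 4 Conclusion

Measured in the BS price at the point of estimation, the least squares kernel criterion is nearly a parabola over the entire range of volatilities. Completing the square reduces the estimator to a single kernel average. For i.i.d. data and under the regularity conditions of Section 2, this gives consistency for the target (3), and it gives the normal limit of Fengler and Wang exactly when the smoothing bias is negligible.

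## A Proofs

**PROOF OF THEOREM 1:**

We show that $U_n\xrightarrow{p}0$ and that, with probability tending to one,

$$
\hat\sigma-\sigma=\{1+o_p(1)\}\,U_n/H . \tag{7}
$$

*Step 1: the price scale.* Put $p(s)=\{C(x,s)-C(x,\sigma)\}/B(x)$. This is an increasing homeomorphism of $[0,\infty]$ onto a compact interval, with $p(\sigma)=0$ and $p'(\sigma)=1$. We claim that

$$
C(z,s)-C(z,\sigma)=B(z)\,p(s)+\rho(z,s)\,p(s)^2,\qquad \lim_{z\to x}\ \sup_{s\in[0,\infty]}|\rho(z,s)|=0 . \tag{8}
$$

Let $R(z,s)=C(z,s)-C(z,\sigma)-B(z)p(s)$. Then $\rho=R/p^2$ is jointly continuous where $s\neq\sigma$, the endpoints included. Both $R$ and $\partial_sR$ vanish at $s=\sigma$, so for $s$ near $\sigma$

$$
\rho(z,s)=\Big\{\frac{s-\sigma}{p(s)}\Big\}^2\int_0^1(1-u)\,(\partial_s^2R)\big(z,\sigma+u(s-\sigma)\big)\,du .
$$

Hence $\rho$ extends continuously to all of $(0,\infty)^2\times[0,\infty]$. Since $\rho(x,\cdot)\equiv0$ and $[0,\infty]$ is compact, (8) follows.

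*Step 2: three kernel averages.* Write $m_Z(z)=f(z)E_zZ$. For $j=1,2$, a change of variables gives

$$
\frac{E(w^jZ)}{h_1h_2}=\iint W^j(\kappa_0-h_1u)\,K_1^j(u)K_2^j(v)\,m_Z(\kappa_0-h_1u,\tau_0-h_2v)\,du\,dv . \tag{9}
$$

This is $O(1)$ if $m_Z$ is bounded near $x$, and it tends to $W^j(\kappa_0)\,m_Z(x)\iint K_1^jK_2^j$ if $m_Z$ is continuous at $x$. Moreover,

$$
E\langle Z\rangle=\frac{E(wZ)}{h_1h_2},\qquad \operatorname{Var}\langle Z\rangle\le\frac1N\,\frac{E(w^2Z^2)}{h_1h_2}.
$$

So (B2), the equation $E_x(SA)=0$, and the inequalities of Chebyshev and Markov give

$$
B(x)^2\langle S^2\rangle\xrightarrow{p}H,\qquad U_n\xrightarrow{p}0,\qquad \langle|SA|\rangle=O_p(1). \tag{10}
$$

*Step 3: completing the square.* Abbreviate $p=p(s)$ and $\rho=\rho(X,s)$. By (8), the residual at volatility $s$ is $A-Sp\{B(X)+\rho p\}$. Squaring and averaging gives the identity

$$
L_n(s)-L_n(\sigma)=-2U_n\,p+Q_n(s)\,p^2,\qquad Q_n(s)=\big\langle S^2\{B(X)+\rho p\}^2-2SA\rho\big\rangle . \tag{11}
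$$

An observation with $w_i\ne0$ has $X_i$ within $O(h_1+h_2)$ of $x$. As $B$ is continuous and $p$ is bounded, (8) and (10) yield

$$
\eta_n\stackrel{\rm def}{=}\sup_{s\in[0,\infty]}|Q_n(s)-H|\le\big|B(x)^2\langle S^2\rangle-H\big|+o(1)\,\big\langle S^2+|SA|\big\rangle\xrightarrow{p}0 .
$$

Put $q=U_n/H$ and $\hat p=p(\hat\sigma)$. By (11), up to a term that does not depend on $s$, the criterion $L_n(s)$ is within $\eta_np^2$ of $H(p-q)^2$. With probability tending to one, $\eta_n<H/2$ and $q$ lies in the range of $p$. On this event the inequality $L_n(\hat\sigma)\le L_n(p^{-1}(q))$ gives

$$
H(\hat p-q)^2\le\eta_n(\hat p^2+q^2)\le\eta_n\{2(\hat p-q)^2+3q^2\},
$$

that is,

$$
(\hat p-q)^2\le\frac{3\eta_n}{H-2\eta_n}\,q^2 .
$$

Thus $\hat p=\{1+o_p(1)\}q\xrightarrow{p}0$. Since $p^{-1}(t)=\sigma+t+o(t)$ as $t\to0$, this proves (7) and the theorem. ∎

**PROOF OF THEOREM 2:**

We use Lindeberg's theorem in the following form (van der Vaart, 1998, Proposition 2.27). Let $Y_{n1},\dots,Y_{nn}$ be independent with finite variances. If $\sum_i\operatorname{Var}Y_{ni}\to V\ge0$ and $\sum_iE[Y_{ni}^2I(|Y_{ni}|>\epsilon)]\to0$ for every $\epsilon>0$, then $\sum_i(Y_{ni}-EY_{ni})\xrightarrow{\mathcal L}\mathcal N(0,V)$.

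Take $Y_{ni}=N^{-1/2}w_iS_iA_iB(X_i)$, whose sum is $\sqrt N\,U_n$. By (9), (B2) and (B3),

$$
\sum_i\operatorname{Var}Y_{ni}=\frac{E[w^2B(X)^2(SA)^2]}{h_1h_2}-h_1h_2\beta_n^2\longrightarrow f(x)\nu^2 .
$$

The factor $wB(X)$ is bounded uniformly for large $n$, and $N\to\infty$. So for each fixed $m$ and all large $n$,

$$
\sum_iE\big[Y_{ni}^2I(|Y_{ni}|>\epsilon)\big]\le\frac{E[w^2B(X)^2(SA)^2I(|SA|>m)]}{h_1h_2}. \tag{12}
$$

By (9) and (B3), the upper limit in $n$ of the right side tends to zero as $m\to\infty$. Therefore

$$
\sqrt N\,(U_n-\beta_n)\xrightarrow{\mathcal L}\mathcal N\big(0,f(x)\nu^2\big).
$$

Now apply (7), noting that $f(x)\nu^2/H^2=\gamma^{-2}\nu^2$. Along any subsequence on which $\sqrt N\beta_n\to\lambda\in[-\infty,\infty]$, the variable $\sqrt N(\hat\sigma-\sigma)$ converges in law to $\mathcal N(\lambda/H,\gamma^{-2}\nu^2)$ if $\lambda$ is finite, and diverges in probability otherwise. Hence (5) holds exactly when every such $\lambda$ is zero. ∎

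**PROOF OF COROLLARY 1:**

The pricing function enters the two proofs only through $A$ and the increments $C(z,s)-C(z,\sigma)$. These increments are the same for $P$ as for $C$. ∎

**PROOF OF COROLLARY 2:**

Conditions (B2) and (B3) were used only to bound (9) or find its limit. Put $G=S(|\tilde C|+S)$, so that $|SA|\le G$ whatever the value of $\sigma$. By (A1), the countably many variables

$$
S^2,\quad S\tilde C,\quad S^4,\quad S^3\tilde C,\quad S^2\tilde C^2,\quad G,\quad G^2I(G>m)\quad(m=0,1,2,\dots)
$$

are integrable, and hence so are the corresponding functions $m_Z$. By Lebesgue's differentiation theorem, almost every $x$ has the following property for all these $Z$: the value $m_Z(x)$ is finite, and the mean of $|m_Z-m_Z(x)|$ over a disc centered at $x$ tends to zero with the radius.

For comparable bandwidths, the kernel window lies in such a disc of area $O(h_1h_2)$. Since the kernels are bounded, the limit stated after (9) holds at such an $x$ for each listed $Z$. It also holds for the product of $Z$ with any continuous function of $X$.

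The variables $S^2$, $S^4$, $SAB(X)$ and $\{SAB(X)\}^2$ are finite sums of such products, and $|SA|\le G$. This gives (10) and the limit of the variance. Finally, the upper limit in (12) is at most a constant times $E_x[G^2I(G>m)]$, which tends to zero as $m\to\infty$ because $E_xG^2<\infty$. ∎
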